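# The Exact Information Content of Differentially Private Random Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPMix algorithm publishes $T$ noisy sums of $\ell$ randomly drawn records. Experiments suggest that nonlinear models can be learned from such a release and that the best $\ell$ is intermediate, but its utility theory has been confined to linear models. We determine how much information the release carries, for arbitrary bounded data in any dimension. When the noise level $\sigma$ is at least $\log^2T$, telling two datasets apart is asymptotically the same problem as telling $N(0,1)$ from $N(\rho,1)$. Here $\rho$ is $\ell\sqrt T$ times the distance between the datasets under the kernel $\exp(x^\top(\ell\Sigma+\sigma^2I)^{-1}x')$, and $\Sigma$ is the data covariance. An explicit unbiased estimator attains this limit by remixing the published points and extrapolating to mixture degree one. We deduce the minimax risk of training with polynomial losses and locate the optimal mixture degree. On well-spread high-dimensional data, one release of $n$ points matches the rate of private gradient descent, up to logarithmic factors, for convex single-index losses of any fixed degree.**

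## I. Introduction

A private synthetic dataset has to be produced before anyone knows which model will be trained on it. Lee, Kim, Lee, Suh and Ramchandran [1] proposed a very cheap way to produce one. Their algorithm, DPMix, averages $\ell$ random records, adds Gaussian noise, and repeats this $T$ times. They proved that it is private and analyzed linear regression on its output.

Their most surprising findings were experimental. Neural networks could be trained on mixtures of hundreds of images, and accuracy at a fixed privacy level peaked at an intermediate $\ell$. This raises two questions. Which nonlinear properties of a dataset survive mixing? And what determines the best mixture degree?

We answer both with one formula (Theorem 1). In words, a noisy sum of $\ell$ records is worth $\ell^2$ individual records, each observed under Gaussian noise of covariance $\ell\Sigma+\sigma^2I$. The formula has the exact constant and holds uniformly over all dimensions and all datasets in the unit ball. It does not require the mixtures to be close to Gaussian.

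The information can also be extracted. We construct an unbiased estimator for every polynomial statistic of the hidden dataset, with a variance that meets the formula (Theorem 2). Applied to gradients, it gives a training algorithm with minimax optimal excess risk (Theorem 3).

The gain $\ell^2$ competes with the blur $\ell\Sigma$. For losses of degree at least three, the two balance when $\ell$ is of order $\sigma^2/\|\Sigma\|$. This threshold grows with the effective dimension of the data, so mixing is most useful in high dimension.

### A. Related work

*1) Private mixing and kernel releases:* The closest work is that of Li, Cao and Yao [2]. They treat the sweet spot as an open problem, minimize an upper bound on the least-squares error, and obtain a degree of order $n/\sqrt T$. We recover this degree for quadratic losses and show that it can be polynomially suboptimal for higher degrees. The privacy of mixing is studied further in [3]. With Gaussian mixing weights, the data covariance acts exactly as additional noise [4], [5], but the release then depends on second moments only. Kernel embeddings are released by design in [6], [7]. Theorem 1 shows that DPMix implicitly selects a kernel.

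*2) Inference from noisy or aggregated samples:* For $\ell=1$, divergences between Gaussian mixtures have been bounded by weighted series of moment differences [9], [10]. Our series has the same form. For fixed regular distributions in fixed dimension, Edgeworth expansions [11] describe how cumulants fade as $\ell$ grows. Related losses of information appear in the estimation of compound distributions [12], [13]. General high-dimensional central limit theorems [14] have errors that grow polynomially with the dimension, and they do not resolve the small difference between two mixture laws. In learning from aggregate labels [15], the features remain unmixed.

*3) Techniques:* Extrapolating in the amount of corruption is the idea of SIMEX [16], and cancelling Gaussian noise with imaginary noise goes back to Stefanski [17]. Our estimator is a U-statistic [18] related to Fisher's $k$-statistics, and we analyze it through Appell polynomials [19]. The converse uses the Euler–Maclaurin operator and Stam's averaging of scores [20]. The new ingredients are dimension-free estimates with sharp constants (Lemmas 1–3).

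### B. Notation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\langle\cdot,\cdot\rangle$ for the bilinear pairing. For a matrix $H$ and a tensor $B$, the tensor $H\cdot B$ is obtained by applying $H$ to every index. A measure $h$ has moment tensors $h_k=\int x^{\otimes k}dh$. A distribution $P$ has covariance $\Sigma_P$, and $Pg=\int g\,dP$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$.

Let $H\succ0$. For a polynomial $g(x)=\sum_k\langle g_k,x^{\otimes k}\rangle$ with symmetric coefficients, and a signed measure $h$ of total mass zero, define

$$\|g\|_H^2=\sum_{k\ge1}k!\,|H^{1/2}\cdot g_k|^2,\qquad D_{H,K}(h)^2=\sum_{k=1}^K\frac{|H^{-1/2}\cdot h_k|^2}{k!}.$$

By Cauchy–Schwarz, $D_{H,K}(h)$ is the maximum of $\int g\,dh$ over $g$ of degree at most $K$ with $\|g\|_H=1$. We abbreviate $D_{H,\infty}$ to $D_H$.

## II. Data publishing algorithm

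We stack the features and the label of a record into one vector, scaled to lie in the unit ball of $\mathbb R^d$. Let $P$ be the empirical distribution of the $n$ records. DPMix($\ell$) publishes

$$Z_t=x_{t,1}+\dots+x_{t,\ell}+\sigma G_t,\qquad t=1,\dots,T,\tag{1}$$

where the $x_{t,i}\sim P$ and $G_t\sim N(0,I)$ are all independent. Dividing by $\ell$ gives the averages of [1]. Theorems 1 and 2 allow any distribution $P$ on the ball.

In (1) the records of a mixture are drawn with replacement, whereas [1] draws distinct records. Our results are proved for (1). The two releases are within total variation distance $T\ell^2/(2n)$ of each other.

Standard tools give the following calibration. We have not optimized its logarithms.

**Proposition 1 (Privacy):** Let $\ell\le n$, $T\ge3$ and $\varepsilon,\delta\in(0,1]$. For a sufficiently large absolute constant $C_0$, the release (1) is $(\varepsilon,\delta)$-differentially private under replacement of one record if

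$$\sigma=\sigma_0\max\Big\{1,\frac{\ell\sqrt T}{n\varepsilon}\Big\},\qquad\sigma_0=C_0\log^2(T/\delta).\tag{2}$$

## III. Main Results

We first compute the information in a release. We then extract it, and finally use it for training. Full proofs are in the appendices.

### A. The information in a private dataset

For distributions $P,Q$ on the unit ball, put $H=\ell(\Sigma_P+\Sigma_Q)/2+\sigma^2I$ and $h=Q-P$. Define $\rho=\ell\sqrt T\,D_H(h)$, that is,

$$\rho^2=\ell^2T\sum_{k\ge1}\frac{|H^{-1/2}\cdot h_k|^2}{k!}=\ell^2T\iint e^{x^\top H^{-1}x'}\,dh(x)\,dh(x').\tag{3}$$

Suppose that the release comes from $P$ with prior probability $\pi$, and from $Q$ otherwise. Let $b(\pi)$ be the least error probability of any test between the two. Let $b_\rho(\pi)$ be the same quantity for one observation from $N(0,1)$ or $N(\rho,1)$.

**Theorem 1 (Information law):** For every $\gamma>0$ there is a $T_0$, depending only on $\gamma$, with the following property. If $T\ge T_0$, $1\le\ell\le T$ and $\sigma\ge\log^2T$, then for every $d$ and all $P,Q$ on the unit ball of $\mathbb R^d$,

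$$\sup_{\pi\in[0,1]}|b(\pi)-b_\rho(\pi)|\le\gamma.$$

In particular, the total variation distance between the two releases is within $2\gamma$ of $2\Phi(\rho/2)-1$, where $\Phi$ is the standard normal distribution function.

The calibration (2) satisfies the noise assumption. Some noise is necessary: without it, one mixture distinguishes a lattice distribution from an arbitrarily small translate.

To see what (3) says about the mixture degree, fix $\sigma$ and let both covariances equal $\lambda I$. The moments of order $k$ then have weight proportional to

$$\frac{\ell^2}{(\ell\lambda+\sigma^2)^k}.$$

For $k\le2$, which covers linear regression, this weight increases with $\ell$. For $k\ge3$ it peaks at $\ell=2\sigma^2/((k-2)\lambda)$ and then tends to zero. These are the two shapes described in [1, Fig. 2].

*Proof overview:* The estimator of the next subsection gives a test that does at least as well as the Gaussian test, at every prior. For the converse, we split a mixture into independent blocks. Each block has nearly the Fisher information of a Gaussian with the same covariance (Lemma 2). Multiplying the scores of distinct blocks controls derivatives of higher order (Lemma 3). It follows that the Hellinger affinity of the releases is asymptotically at least the Gaussian value $e^{-\rho^2/8}$. The affinity is an integral of $b(\pi)$ against a positive weight, so the two bounds force equality. ∎

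### B. Estimating nonlinear statistics with a private dataset

Adding $r$ published points gives a mixture of degree $r\ell$, so an original record corresponds to $r=1/\ell$. This suggests evaluating a statistic at integer values of $r$ and reading off its value at $1/\ell$.

Let $g$ be a polynomial of degree at most $K\le T$. For $r=0,\dots,K$, define

$$U_r=\binom Tr^{-1}\sum_{|S|=r}\mathbb E_{G'}\,g\Big(\sum_{t\in S}Z_t+\mathrm i\sqrt r\,\sigma G'\Big),\qquad G'\sim N(0,I),$$

where $S$ ranges over subsets of $\{1,\dots,T\}$. The imaginary term cancels the privacy noise in expectation. Our estimator is the Lagrange interpolant of $U_0,\dots,U_K$ evaluated at $1/\ell$:

$$\widehat g=\sum_{r=0}^Ka_rU_r,\qquad a_r=\prod_{0\le j\le K,\ j\ne r}\frac{1/\ell-j}{r-j}.\tag{4}$$

It requires no knowledge of $P$.

**Theorem 2 (Estimation guarantee):** Let $\sigma\ge0$, $T>4^K$ and $s\ge12K^{3/2}$. Let $H$ satisfy $H\succeq\ell\Sigma_P+\sigma^2I$ and $H\succeq s^2I$. Then $\mathbb E\widehat g=Pg$ and

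$$\operatorname{Var}\widehat g\le\Big(1+\frac{CK^{3/2}}s\Big)\frac{\|g\|_H^2}{\ell^2\,(T-4^K)}.$$

The proof of Theorem 1 shows that the leading constant is optimal. Other statistics can be estimated by polynomial approximation. For a nonsmooth statistic the resulting rate is slow, and Theorem 1 shows that this is unavoidable.

**Corollary 1 (A ReLU unit):** Let $T$ be sufficiently large, $\ell\le T$ and $\log^2T\le\sigma\le\sqrt T$. Fix a unit vector $w$. Over all distributions $P$ on the ball, the minimax expected error for estimating $\int\max(0,\langle w,x\rangle)\,dP$ is of order $\log(\ell+\sigma^2)/\log T$, in every dimension.

### C. Learning nonlinear models with a private dataset

Let $\mathcal L(w;x)$ be a loss whose parameter $w$ lies in a Euclidean unit ball. We say that it has *degree $k$ and scale $\kappa$* if:

- for each $|x|\le1$, it is convex in $w$ and has a $\kappa$-Lipschitz gradient;
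- $\nabla_w\mathcal L(w;x)$ is a polynomial of degree at most $k$ in $x$, and for every $w$ the squared norms of its coefficient tensors sum to at most $\kappa^2$.

The aim is to minimize the risk $\mathcal J(w)=P\mathcal L(w;\cdot)$ on the unmixed data. Each training step takes $k$ fresh published points and independent $G'_t\sim N(0,I)$, and uses the corrected gradient

$$V(w)=\operatorname{Re}\sum_{S\subseteq\{1,\dots,k\}}\frac{a_{|S|}}{\binom k{|S|}}\,\nabla_w\mathcal L\Big(w;\sum_{t\in S}(Z_t+\mathrm i\sigma G_t')\Big).\tag{5}$$

The weights $a_r$ are those of (4) with $K=k$. One step costs $2^k$ gradient evaluations and forms no moment tensor. It plays the role that the bias correction of [1] plays for linear regression.

Let $\mathcal R_k(\ell)$ be the minimax expected excess risk of learning from (1), over $n$-point datasets with $\Sigma_P\preceq\lambda I$, for the worst loss of degree $k$ and scale $1$.

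**Theorem 3 (Optimal utility):** Fix $k\ge1$, and let $T\ge k$ and $\ell\le T$.

(a) Let $\sigma\ge0$ and $\Sigma_P\preceq\lambda I$. For every loss of degree $k$ and scale $\kappa$, accelerated stochastic gradient descent with (5) has expected excess risk at most

$$C_k\,\kappa\,\frac{(\ell\lambda+\sigma^2+1)^{k/2}}{\ell\sqrt T}.$$

(b) Let $\sigma$ be given by (2), with $T\ge C_k$, $\ell\le n$ and $C_k/n\le\lambda\le1$. Then

$$c_k\min\{\lambda,R(\ell)\}\le\mathcal R_k(\ell)\le C_kR(\ell),\qquad R(\ell)=\frac{(\ell\lambda+\sigma^2)^{k/2}}{\ell\sqrt T}.$$

For $k\ge3$, the function $R$ on $(0,\infty)$ is strictly decreasing up to

$$\ell^\star=\min\Big\{\frac{2\sigma_0^2}{(k-2)\lambda},\ \frac{n\varepsilon}{\sqrt T}\Big\}\tag{6}$$

and strictly increasing afterwards.

The second term of (6) is where privacy begins to demand more noise. It has the order found in [2] for least squares. The first term is where the other records in a mixture begin to erase nonlinear information, and it has no counterpart for $k\le2$.

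## IV. Comparison of Mixture Degrees

Table I evaluates Theorem 3 for a synthetic dataset of the same size as the original. The column $\ell=1$ corresponds to publishing individual noisy records.

**TABLE I:** Minimax excess risk for $k=4$, $T=n$, $\varepsilon=1$ and $\delta=n^{-2}$. Each entry is tight up to logarithmic factors.

| | $\ell=1$ | $\ell=n^{1/4}$ | $\ell=n^{1/2}$ | $\ell=n^{2/3}$ |
|---|---|---|---|---|
| $\lambda=1$ | $\mathbf{n^{-1/2}}$ | $n^{-1/4}$ | $1$ | $1$ |
| $\lambda=n^{-1/4}$ | $n^{-1/2}$ | $\mathbf{n^{-3/4}}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $\lambda=n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ | $\mathbf{n^{-1}}$ | $n^{-1/2}$ |

The degree $\sqrt n$ suggested by linear regression is optimal only in the last row.

We can also compare with algorithms that know the task in advance. Suppose the data are well spread, so that $\lambda=O(1/d)$, and let $d\ge\varepsilon\sqrt n\ge1$. Take $T=n$ and $\ell=\lfloor\varepsilon\sqrt n\rfloor$. A convex loss that is a fixed polynomial in a linear predictor and the label has scale $O(\sqrt d)$. Theorem 3(a) then gives excess risk $\tilde O(\sqrt d/(n\varepsilon))$. This is the rate of private gradient descent, which is worst-case optimal for private convex risk minimization [8]. Here the loss can be chosen after publication, at no further privacy cost.

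## V. Conclusion

The information in a release of random mixtures is measured by an exponential kernel whose bandwidth is the covariance of a mixture. This determines how accurately nonlinear statistics can be recovered and where the optimal mixture degree lies. The results concern the best learner, and that learner corrects for mixing. Uncorrected training, and sampling without replacement when $T\ell^2$ exceeds $n$, remain to be analyzed.

## Appendix A: Three Dimension-Free Lemmas

We use two facts about polynomials of degree at most $K$.

*Change of matrix.* If $H\preceq aH'$ with $a\ge1$, then taking tensor powers gives

$$\|g\|_H\le a^{K/2}\|g\|_{H'},\qquad D_{H',K}\le a^{K/2}D_{H,K}.\tag{7}$$

*Translation.* If $H\succeq s^2I$ and $|x|\le1$, the definition gives $\|\partial_xg\|_H\le(\sqrt K/s)\|g\|_H$ for the derivative in direction $x$. Translation is $\exp(\partial_x)$, so

$$\|g(\cdot+x)\|_H\le e^{\sqrt K/s}\|g\|_H.\tag{8}$$

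By duality, translating $h$ by $x$ increases $D_{H,K}(h)$ by at most the same factor.

For a formal power series $\varphi(\theta)=\sum_k\langle\varphi_k,\theta^{\otimes k}\rangle$, write

$$[g,\varphi]=g(\partial_\theta)\varphi\big|_{\theta=0}=\sum_kk!\,\langle g_k,\varphi_k\rangle.$$

In particular, $[g,e^{\langle\theta,x\rangle}]=g(x)$.

### A. Appell polynomials

**Lemma 1:** Let $Y$ be a sum of i.i.d. centered vectors of norm at most $\beta$, plus an independent centered Gaussian vector, possibly complex. Suppose that $\mathbb EYY^*\preceq I$ and $\eta:=3K^{3/2}\beta\le1/2$. For a polynomial $p$ of degree at most $K$, set

$$F=\Big[p,\ \frac{e^{\langle\theta,Y\rangle}}{\mathbb Ee^{\langle\theta,Y\rangle}}-1\Big].$$

Then $\|F\|_{L^2}\le\|p\|_I/(1-\eta)$ and $\|F\|_{L^4}\le C^K\|p\|_I$.

*Proof:* Both norms are continuous functions of finitely many moments of $Y$. We may therefore replace the Gaussian by a normalized sum of many small bounded i.i.d. vectors with the same second moments. Then $Y=\sum_iy_i$ consists of two i.i.d. groups, and $|y_i|\le\beta$.

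*Step 1: one summand.* Let $M_i=\mathbb Ee^{\langle\theta,y_i\rangle}$. The degree-$a$ coefficient of $M_i$ has norm at most $\beta^a$. By the geometric series, the degree-$r$ coefficient $c_{i,r}$ of $1/M_i$ has norm at most $(2\beta)^r$. The series $u_i=e^{\langle\theta,y_i\rangle}/M_i-1$ has degree-$r$ coefficient

$$\sum_{a=1}^r\frac{(y_i^{\otimes a}-\mathbb Ey_i^{\otimes a})\otimes c_{i,r-a}}{a!}=:(3\beta)^{r-1}\zeta_{i,r}.$$

For a tensor $B$, let $B(y_i)$ be its contraction with $y_i$ in the first index. The covariance assumption gives $\sum_i\mathbb E|B(y_i)|^2\le|B|^2$. Moreover,

$$|\langle B,y_i^{\otimes a}\otimes c_{i,r-a}\rangle|\le\beta^{a-1}(2\beta)^{r-a}|B(y_i)|,\qquad\sum_{a=1}^r\frac{\beta^{a-1}(2\beta)^{r-a}}{a!}\le(3\beta)^{r-1}.$$

Centering does not increase second moments. Hence

$$\mathbb E\zeta_{i,r}=0,\qquad|\zeta_{i,r}|\le2\beta,\qquad\sum_i\mathbb E|\langle B,\zeta_{i,r}\rangle|^2\le|B|^2.\tag{9}$$

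*Step 2: second moment.* Expanding $\prod_i(1+u_i)$ gives $F=\sum_{1\le j\le k\le K}F_{k,j}$, where

$$F_{k,j}=\frac{k!}{j!}(3\beta)^{k-j}\sum_{\substack{r_1+\dots+r_j=k\\r_a\ge1}}\ \sum_{i_1,\dots,i_j\text{ distinct}}\langle p_k,\zeta_{i_1,r_1}\otimes\dots\otimes\zeta_{i_j,r_j}\rangle.\tag{10}$$

Terms with different index sets are orthogonal. After summing over compositions $(r_a)$, the $j!$ orderings of an index set contribute equally. For a fixed composition, applying (9) to one factor at a time bounds the sum of the second moments of the inner terms by $|p_k|^2$. There are $\binom{k-1}{j-1}\le K^{k-j}$ compositions, so

$$\|F_{k,j}\|_{L^2}\le\frac{k!}{\sqrt{j!}}(3K\beta)^{k-j}|p_k|\le\eta^{k-j}\sqrt{k!}\,|p_k|.$$

Different values of $j$ give orthogonal terms. Young's convolution inequality now proves the first claim.

*Step 3: fourth moment.* Fix a composition and color the indices independently and uniformly with $j$ colors. The inner sum in (10) is $j^j$ times the average, over colorings, of $\langle p_k,S_1\otimes\dots\otimes S_j\rangle$. Here $S_a$ is the sum of $\zeta_{i,r_a}$ over the indices of color $a$.

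Fix a coloring, so that the $S_a$ are independent. Let $q_a$ be the sum, over the two groups, of the fraction of the group that has color $a$. Then $\sum_aq_a=2$. Independent centered vectors satisfy $\mathbb E|\sum v_i|^4\le\sum\mathbb E|v_i|^4+3(\sum\mathbb E|v_i|^2)^2$. Together with (9), this gives

$$\mathbb E|AS_a|^4\le3(q_a+4\beta^2)^2|A|^4$$

for every linear map $A$. Apply this to each factor in turn. Since $4\beta^2j\le1$, the arithmetic–geometric mean inequality yields

$$\|\langle p_k,S_1\otimes\dots\otimes S_j\rangle\|_{L^4}\le3^{j/4}(3/j)^{j/2}|p_k|.$$

Using $j^j\le e^jj!$, we obtain $\|F_{k,j}\|_{L^4}\le5^j\eta^{k-j}\sqrt{k!}\,|p_k|$. Summing over $k$ and $j$ proves the second claim. ∎

### B. The score of a smoothed sum

For $G\sim N(0,I)$ with Hermite tensors $\mathrm{He}_k$, and a series $\varphi$ with symmetric coefficients, define $\Gamma_\tau[\varphi]=\sum_k\tau^{-k}\langle\varphi_k,\mathrm{He}_k(G)\rangle$. Hermite orthogonality gives

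$$\mathbb E\,\Gamma_\tau[\varphi]^2=\sum_k\frac{k!\,|\varphi_k|^2}{\tau^{2k}},\qquad\mathbb E\big[\Gamma_\tau[\varphi]e^{\langle\theta,\tau G\rangle}\big]=\varphi(\theta)\,\mathbb Ee^{\langle\theta,\tau G\rangle}\tag{11}$$

whenever the first sum is finite.

**Lemma 2:** Let $Y=y_1+\dots+y_N+\tau G$, where $\tau\ge16$ and the $y_i$ are i.i.d. in the unit ball, have covariance $\Sigma$, and are independent of $G$. There is a centered random vector $\xi$, a function of $(y_1,\dots,y_N,G)$, such that $\mathbb E[\xi e^{\langle\theta,Y\rangle}]=\theta\,\mathbb Ee^{\langle\theta,Y\rangle}$ for all imaginary $\theta$, and

$$\operatorname{Cov}\xi\preceq\big(1+C/\tau+CN2^{-\tau^2/16}\big)^2(N\Sigma+\tau^2I)^{-1}.$$

*Proof:* For $x,x',x''$ in the ball, let $z=\langle\theta,x-x'\rangle$ and

$$\psi(\theta;x,x',x'')=e^{\langle\theta,x''-x'\rangle}\frac z{e^z-1}=\frac{z\,e^{\langle\theta,x''\rangle}}{e^{\langle\theta,x\rangle}-e^{\langle\theta,x'\rangle}}.$$

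This series is symmetric in $x,x'$ and has constant term $1$. Let $\bar\psi$ be its truncation to degrees at most $m=\lfloor\tau^2/16\rfloor$. The entire function

$$\Delta(\theta;x,x',x'')=z\,e^{\langle\theta,x''\rangle}-\bar\psi\,\big(e^{\langle\theta,x\rangle}-e^{\langle\theta,x'\rangle}\big)$$

has no terms of degree at most $m$.

*Step 1: two norm bounds.* The quantity $\sum_k|\varphi_k|t^k$ is submultiplicative in $\varphi$. The Taylor series of $z/(e^z-1)$ has radius $2\pi>2$, so $\sum_k|\psi_k|\le C$. By (11) and $\sqrt m\le\tau/4$,

$$\|\Gamma_\tau[\bar\psi-1]\|_{L^2}\le C/\tau.\tag{12}$$

Next, let $|y|\le1$ and $\varphi=\Delta e^{-\langle\theta,y\rangle}$. For $t\ge1$ we have $\sum_k|\varphi_k|t^k\le Ct^me^{2t}$. Take $t=1$ when $m<k\le4m$, and $t=k^{2/3}$ when $k>4m$. In the two cases, $\sqrt{k!}\,|\varphi_k|\tau^{-k}$ is at most $C(2\sqrt m/\tau)^k$ and $C(e^2/\tau)^k$ respectively. Both are at most $C2^{-k}$, so

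$$\|\Gamma_\tau[\Delta e^{-\langle\theta,y\rangle}]\|_{L^2}\le C2^{-\tau^2/16}.\tag{13}$$

*Step 2: construction.* Fix $u\in\mathbb R^d$ and put $w=(N\Sigma+\tau^2I)^{-1}u$. Let $\mathbb E'$ average over independent copies $x,x',x''$ of a summand. Define

$$W_i=\mathbb E'\,\langle w,y_i-x'\rangle\,\Gamma_\tau[\bar\psi(\cdot\,;y_i,x',x'')],$$

$$W_i'=\tfrac12\,\mathbb E'\,\langle w,x-x'\rangle\,\Gamma_\tau[\Delta(\cdot\,;x,x',x'')e^{-\langle\theta,y_i\rangle}].$$

Set $\langle u,\xi\rangle=\tau\langle w,G\rangle+\sum_i(W_i+W_i')$. This is linear in $u$ and so defines $\xi$.

By (11) and the symmetry of $\bar\psi$, the expectation $\mathbb E[(W_i+W_i')e^{\langle\theta,Y\rangle}]$ equals $\mathbb Ee^{\langle\theta,Y-y_i\rangle}$ times

$$\tfrac12\,\mathbb E'\langle w,x-x'\rangle\Big(\bar\psi\,(e^{\langle\theta,x\rangle}-e^{\langle\theta,x'\rangle})+\Delta\Big)=\langle\theta,\Sigma w\rangle\,\mathbb E'e^{\langle\theta,x''\rangle}.$$

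Adding the Gaussian term gives $\mathbb E[\langle u,\xi\rangle e^{\langle\theta,Y\rangle}]=\langle u,\theta\rangle\,\mathbb Ee^{\langle\theta,Y\rangle}$. Taking $\theta=0$ shows that $\xi$ is centered.

*Step 3: variance.* Write $W_i=\langle w,y_i-\mathbb Ey_i\rangle+V_i$. Given $G$, the $V_i$ are independent, and they are centered because $\bar\psi$ is symmetric. By (12), $\mathbb EV_i^2\le C\tau^{-2}w^\top\Sigma w$. By (13), $\|W_i'\|_{L^2}\le C|w|2^{-\tau^2/16}$. Finally,

$$\langle u,\xi\rangle=\langle w,Y-\mathbb EY\rangle+\sum_iV_i+\sum_iW_i',$$

and the first term has variance $w^\top(N\Sigma+\tau^2I)w=u^\top(N\Sigma+\tau^2I)^{-1}u$. The triangle inequality finishes the proof. ∎

### C. Perturbing the data distribution

In this subsection and in the proof of Theorem 1, we assume $\ell\le T$ and $\sigma\ge\log^2T$, and we set

$$K=\lceil\log T/\log\log T\rceil,\qquad H_P=\ell\Sigma_P+\sigma^2I.$$

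Then $\sigma^K\ge T^2$, $C^K=T^{o(1)}$ and $K^{3/2}/\sigma=o(1)$. Every $o(1)$ tends to zero as $T\to\infty$, uniformly in the other parameters.

**Lemma 3:** Let $f$ be the density of one mixture (1), and let $f_-$ be the density with one summand omitted. If $h$ is a difference of two distributions on the unit ball, then for large $T$,

$$\Big(\int\frac{(h*f_-)^2}f\Big)^{1/2}\le(1+o(1))\,D_{H_P,K}(h)+T^{-2}.$$

*Proof:* Jensen's inequality gives $1/f(y)\le\int dP(x)/f_-(y-x)$. It therefore suffices to bound $\int(h'*f_-)^2/f_-$ for every translate $h'$ of $h$ by a vector in the unit ball.

Let $Y$ have density $f_-$, and put $L=\lceil\log^2T\rceil$. Write $Y$ as a sum of $L$ independent blocks and some leftover summands. Each block has $N=\lfloor(\ell-1)/L\rfloor$ summands and Gaussian noise of variance $\tau^2=\sigma^2/L$. Since $LN\ge\ell-L$ and $\Sigma_P\preceq I$,

$$L(N\Sigma_P+\tau^2I)\succeq(1-L/\sigma^2)H_P.$$

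Also $\tau\ge(\log T)/2$ and $N\le T$. Lemma 2 thus gives independent centered vectors $\xi_1,\dots,\xi_L$, one for each block, with covariance at most $(1+C/\log T)\,L\,H_P^{-1}$. For $1\le k\le K$, put

$$W_k=\frac1{k!\binom Lk}\sum_{i_1<\dots<i_k}\langle h'_k,\xi_{i_1}\otimes\dots\otimes\xi_{i_k}\rangle.$$

For imaginary $\theta$, independence gives

$$\mathbb E[W_ke^{\langle\theta,Y\rangle}]=\frac{\langle h_k',\theta^{\otimes k}\rangle}{k!}\,\mathbb Ee^{\langle\theta,Y\rangle}.$$

Terms with different sets of blocks are orthogonal. Hence

$$\mathbb E\Big(\sum_{k\le K}W_k\Big)^2\le\frac{(1+C/\log T)^K}{(1-K/L)^K}\,D_{H_P,K}(h')^2\le(1+o(1))\,D_{H_P,K}(h)^2,$$

where the last step uses $K=o(\log T)$ and (8).

For the remaining degrees, let $W_*=\Gamma_\sigma[\sum_{k>K}\langle h_k',\theta^{\otimes k}\rangle/k!]$, formed from the total Gaussian noise in $Y$. Since $|h_k'|\le2^{k+1}$, (11) gives $\|W_*\|_{L^2}\le\sigma^{-K}\le T^{-2}$.

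The variable $W=\sum_{k\le K}W_k+W_*$ satisfies $\mathbb E[We^{\langle\theta,Y\rangle}]=\int e^{\langle\theta,x\rangle}dh'\cdot\mathbb Ee^{\langle\theta,Y\rangle}$. Uniqueness of Fourier transforms gives $(h'*f_-)(Y)/f_-(Y)=\mathbb E[W\mid Y]$. Thus $\int(h'*f_-)^2/f_-\le\mathbb EW^2$, as required. ∎

## Appendix B: Proofs

### A. Proof of Theorem 2

Let $\alpha=1/\ell$, $M(\theta)=\int e^{\langle\theta,x\rangle}dP$ and $E_t=\exp(\langle\theta,Z_t\rangle-\sigma^2\langle\theta,\theta\rangle/2)$. Then $\mathbb EE_t=M^\ell$. For series $v_1,\dots,v_T$, let $\mathsf U_j(v)$ be the average of $\prod_{t\in S}v_t$ over sets $S$ of size $j$. We have $U_r=[g,\mathsf U_r(E)]$, and Newton's interpolation formula turns (4) into

$$\widehat g=\Big[g,\ \sum_{j=0}^K\binom\alpha j\mathsf U_j(E-1)\Big].$$

Put $e_t=E_t/M^\ell-1$, so that $E_t-1=(M^\ell-1)+M^\ell e_t$. Then

$$\mathsf U_j(E-1)=\sum_{r\le j}\binom jr(M^\ell-1)^{j-r}M^{\ell r}\,\mathsf U_r(e).$$

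The binomial series gives $\sum_{j\ge r}\binom\alpha j\binom jr(M^\ell-1)^{j-r}=\binom\alpha rM^{1-\ell r}$. Neither $M^\ell-1$ nor $e_t$ has a constant term, so the terms with $j>K$ contribute nothing to the pairing with $g$.

Define $g_P(y)=\int g(y+x)\,dP(x)$, so that $[g,M\varphi]=[g_P,\varphi]$. We obtain

$$\widehat g=Pg+\sum_{j=1}^K\binom\alpha j\binom Tj^{-1}\sum_{|S|=j}\phi_S,\qquad\phi_S=\Big[g_P,\prod_{t\in S}e_t\Big].\tag{14}$$

The $e_t$ are independent and centered. Hence the $\phi_S$ are centered and orthogonal, which proves unbiasedness.

Let $|S|=j$. The sum of $\phi_{S'}$ over nonempty $S'\subseteq S$ is the variable $F$ of Lemma 1 for the polynomial $g_P$ and the vector $\sum_{t\in S}Z_t$. Center this vector and change coordinates by $(jH)^{-1/2}$. The lemma then applies with $\beta=2/s$ and $\eta=6K^{3/2}/s$. By orthogonality, (7) and (8),

$$\|\phi_S\|_{L^2}\le\frac{\|g_P\|_{jH}}{1-\eta}\le\frac{j^{K/2}e^{\sqrt K/s}}{1-\eta}\|g\|_H,\qquad\|\phi_{\{t\}}\|_{L^4}\le C^K\|g\|_H.\tag{15}$$

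Since $|\binom\alpha j|\le1/(\ell j)$, for every $T\ge K$ we have

$$\operatorname{Var}\widehat g\le\Big(1+\frac{CK^{3/2}}s\Big)\frac{\|g\|_H^2}{\ell^2}\sum_{j=1}^K\frac{j^{K-2}}{\binom Tj}.\tag{16}$$

The $j$th term of the sum is at most $j^{2K}/T^j\le T^{-1}(4^K/T)^{j-1}$. Summing the geometric series proves the theorem. ∎

### B. Proof of Theorem 1

Take any sequence of instances with $T\to\infty$. It suffices to find a subsequence along which $\sup_\pi|b(\pi)-b_\rho(\pi)|\to0$.

The functions $b$ are $1$-Lipschitz and bounded by $\min(\pi,1-\pi)$. We may therefore assume that $b\to b_*$ uniformly and that $\rho\to\rho_*\in[0,\infty]$. We must show $b_*=b_{\rho_*}$, where $b_\infty=0$.

Let $\rho_k=\ell\sqrt T\,D_{H,k}(h)$. Since $|h_k|\le2$ and $\sigma^K\ge T^2$, we have $0\le\rho-\rho_K\le T^{-1/2}$ for large $T$.

*Step 1: reduction to nearly equal covariances.* Suppose $\rho_2>T^{1/4}$ along a subsequence. Choose a quadratic $g$ with $\|g\|_H=1$ and $\int g\,dh=D_{H,2}(h)$. Since $H_P,H_Q\preceq2H$, Theorem 2 shows that $\ell\sqrt T\,\widehat g$ has bounded variance under both hypotheses. Its two means differ by $\rho_2\to\infty$. Chebyshev's inequality gives $b_*=0$, as required.

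We may now assume $\rho_2\le T^{1/4}$. Expressing covariances through the first two moments gives

$$|H^{-1/2}(H_P-H_Q)H^{-1/2}|\le\ell\big(|H^{-1/2}\cdot h_2|+2|H^{-1/2}h_1|/\sigma\big)\le2T^{-1/4}.$$

Thus $H_P$ and $H_Q$ lie between $(1-T^{-1/4})H$ and $(1+T^{-1/4})H$.

Choose $g$ of degree at most $K$ with $\|g\|_H=1$ and $\int g\,dh=D_{H,K}(h)$, and put $X=\ell\sqrt T(\widehat g-Pg)$. Its mean is $0$ under $P$ and $\rho_K$ under $Q$. By Theorem 2 and (7), its variance is at most $1+o(1)$ under both. If $\rho_*=\infty$, Chebyshev's inequality again finishes the proof. Assume from now on that $\rho_*<\infty$.

*Step 2: affinity.* For $u\in[0,1]$, let $P_u=P+uh$, and let $f_u$ be the density of one mixture from $P_u$. This density is positive and polynomial in $u$, with derivative $\dot f_u=\ell\,h*(f_u)_-$. Covariance is concave in the distribution, so $H_{P_u}\succeq(1-T^{-1/4})H$. Lemma 3 and (7) give, uniformly in $u$,

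$$T\int\dot f_u^2/f_u\le\rho_*^2+o(1).\tag{17}$$

Integrating $\partial_u\sqrt{f_u}$ in $L^2$ yields $T\int(\sqrt{f_1}-\sqrt{f_0})^2\le\rho_*^2/4+o(1)$. The Hellinger affinity of the two releases therefore satisfies

$$\Big(\int\sqrt{f_0f_1}\Big)^T\ge e^{-\rho_*^2/8}-o(1).\tag{18}$$

*Step 3: attainable tests.* We claim that $b_*\le b_{\rho_*}$. This is trivial if $\rho_*=0$, so let $\rho_*>0$.

Under $P_u$, the mean of $X$ is exactly $u\rho_K$. Differentiate at $u=0$ and $u=1$, and apply Cauchy–Schwarz with (17). This shows that the variance of $X$ is at least $1-o(1)$ under both hypotheses. Both variances therefore tend to $1$.

By (14) and the termwise bound following (16), the terms with $j\ge2$ contribute $O(4^K/T)=o(1)$ to these variances. Under either hypothesis, the remaining centered part of $X$ is $T^{-1/2}\sum_t\phi_{\{t\}}$. Its summands are i.i.d., and $\mathbb E\phi_{\{t\}}^4\le T^{o(1)}$ by (15). Lyapunov's theorem shows that $X$ converges in law to $N(0,1)$ under $P$ and to $N(\rho_*,1)$ under $Q$. Thresholding $X$ proves the claim.

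*Step 4: equality.* For $p,q\ge0$, direct integration gives

$$\sqrt{pq}=\int_0^1\min\{\pi p,(1-\pi)q\}\,\omega(\pi)\,d\pi,\qquad\omega(\pi)=\tfrac14\big(\pi(1-\pi)\big)^{-3/2}.$$

Hence the affinity of the releases is $\int b\,\omega$, and the affinity of the Gaussian pair is $\int b_{\rho_*}\omega=e^{-\rho_*^2/8}$. Dominated convergence and (18) give $\int b_*\omega\ge\int b_{\rho_*}\omega$. Both functions are continuous, $b_*\le b_{\rho_*}$, and $\omega>0$. Therefore $b_*=b_{\rho_*}$. ∎

### C. Proof of Corollary 1

We use two classical facts (see [21, Lemmas 1 and 2]). On $[-1,1]$, the function $|t|$ is within $C/K$ of a polynomial of degree at most $K$ whose coefficients are bounded by $C^K$. Also, there are two distributions on $[-1,1]$ with equal first $K$ moments whose means of $|t|$ differ by at least $c/K$. Both facts transfer to $\max(0,t)=(t+|t|)/2$. Put $v=\ell+\sigma^2$.

For the upper bound, let $K=\lfloor\log T/(8\log v)\rfloor$. If $K=0$, the claim is trivial. Otherwise, let $g$ be the approximating polynomial in $\langle w,x\rangle$. Since $v\ge\log^4T$, we have $\|g\|_{vI}\le(CKv)^{K/2}\le v^{2K}\le T^{1/4}$. Theorem 2 bounds the error by $C/K+CT^{-1/4}$.

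For the lower bound, let $K=\lceil4\log T/\log(v/2)\rceil$. Place the two moment-matching distributions on the line through $w$, and mix each equally with the uniform distribution on $\{\pm w\}$. Then $H\ge v/2$ along this line, so $\rho\le CT^{3/2}(v/2)^{-K/2}=o(1)$. By Theorem 1 the releases are asymptotically indistinguishable, while the two target values differ by at least $c/K$. ∎

### D. Proof of Theorem 3

*(a)* Repeat the proof of Theorem 2 with $T=K=k$ and $E_t=e^{\langle\theta,Z_t+\mathrm i\sigma G_t'\rangle}$. We still have $\mathbb EE_t=M^\ell$, and Lemma 1 allows complex Gaussian noise. Thus (14) and (16) hold with $H=(\ell\lambda+2\sigma^2+144k^3)I$. Applying them to each coordinate of the gradient gives

$$\mathbb EV(w)=\nabla\mathcal J(w),\qquad\mathbb E|V(w)-\nabla\mathcal J(w)|^2\le\nu^2:=\frac{C_k\kappa^2(\ell\lambda+\sigma^2+1)^k}{\ell^2}.$$

Lan [24] proves the following. For a convex function on the unit ball with $\kappa$-Lipschitz gradient, $N$ accelerated steps with unbiased gradients of variance at most $\nu^2$ give expected excess value $O(\kappa/N^2+\nu/\sqrt N)$. Take $N=\lfloor T/k\rfloor$. Since $\ell\le T$, the first term is absorbed into the second.

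*(b)* The upper bound follows from (a). For the lower bound, take $d=1$ and $r=\lfloor c_kn\min\{\lambda,R(\ell)\}\rfloor$ with $c_k$ small. By (2), $R(\ell)\ge\sigma/(\ell\sqrt T)\ge\sigma_0/n$. The assumptions on $T$ and $\lambda$ therefore ensure $r\ge1$.

We build two datasets. Each has $\lfloor\lambda n/4\rfloor$ records at $1$ and equally many at $-1$. The first has $r\binom kj$ further records at $j/k$ for each even $j\in\{0,\dots,k\}$. The second has the same for each odd $j$. All remaining records are $0$.

For small $c_k$, both variances lie in $[\lambda/4,\lambda]$, so $H\ge(\ell\lambda+\sigma^2)/4$. The difference $h$ of the two empirical distributions is a $k$th finite difference. Hence

$$h_j=0\ \ (j<k),\qquad|h_k|=\frac rn\cdot\frac{k!}{k^k},\qquad|h_j|\le\frac{2^kr}n\ \ (j>k).$$

It follows that $\rho\le C_kr/(nR(\ell))$, which is at most $1$ when $c_k$ is small enough. By Theorem 1, every test between the datasets errs with probability at least $1/4$ under the uniform prior.

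Let $m$ be the midpoint of their $k$th moments, and consider $\mathcal L(w;x)=w(x^k-m)/2$ for $w\in[-1,1]$. This loss has degree $k$ and scale $1$. The two risks are $\pm w|h_k|/4$, so a learner that picks the wrong sign has excess risk at least $|h_k|/4$. Therefore $\mathcal R_k(\ell)\ge|h_k|/16$, which is the claimed bound.

It remains to verify (6). For $\ell<n\varepsilon/\sqrt T$, the noise level is $\sigma_0$ and

$$\frac{d\log R}{d\log\ell}=\frac k2\cdot\frac{\ell\lambda}{\ell\lambda+\sigma_0^2}-1.$$

This changes sign exactly at $\ell=2\sigma_0^2/((k-2)\lambda)$. For $\ell>n\varepsilon/\sqrt T$, the noise level is proportional to $\ell$, and the derivative is at least $k/2-1>0$. ∎

### E. Proof of Proposition 1

Put $\Lambda=\log(T/\delta)$, $\delta_0=\delta/(4T)$ and $m=\lceil C\Lambda\rceil$. A given record appears more than $m$ times in one mixture with probability at most $1/m!\le\delta_0$. Changing at most $m$ summands moves the sum by at most $2m$. By the Gaussian mechanism [23, Theorem A.1], the noisy sum is $(\varepsilon_0,\delta_0)$-private against such changes, with $\varepsilon_0=C\Lambda^{3/2}/\sigma<1$.

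The amplification theorem for sampling with replacement [22] states that one mixture is then $(\varepsilon_1,\delta_1)$-private, where

$$e^{\varepsilon_1}-1=\big(1-(1-1/n)^\ell\big)(e^{\varepsilon_0}-1),\qquad\delta_1=\sum_{j\ge1}\Pr[\mathrm{Bin}(\ell,1/n)=j]\,\delta^{(j)}.$$

Here $\delta^{(j)}$ is the additive privacy parameter at $\varepsilon_0$ against $j$ changed summands. Thus $\varepsilon_1\le2\ell\varepsilon_0/n$ and $\delta_1\le2\delta_0$.

By advanced composition [23, Theorem 3.20], the release is private with parameters

$$\sqrt{2T\log(2/\delta)}\,\varepsilon_1+T\varepsilon_1(e^{\varepsilon_1}-1)\qquad\text{and}\qquad T\delta_1+\delta/2\le\delta.$$

By (2), $\sqrt T\,\varepsilon_1\le C\varepsilon/(C_0\sqrt\Lambda)$. The first parameter is therefore at most $\varepsilon$ when $C_0$ is large. ∎
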